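# The Evaluation Complexity of Black-Box PCA: Tight Bounds in the Intrinsic Dimension and the Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box PCA asks for the leading $k$-dimensional eigenspace of a symmetric $N\times N$ matrix when only objective values on the Grassmann manifold are available. Experiments with a geometry-aware $(1+1)$-evolution strategy suggest that a budget proportional to the intrinsic dimension $d=k(N-k)$ is enough. We determine when any algorithm can achieve this. Let $\rho$ be the ratio separating the leading eigenvalues from the others. For large $N/k$ and $1+(k/N)^{1/3}\le\rho\le\sqrt{\log(N/k)}$, the optimal number of exact evaluations is
$$\Theta\!\left(\frac{d\,\log(N/k)}{\rho\sqrt{\rho^2-1}}\right).$$
A budget of $O(d)$ therefore suffices precisely when $\rho=\Omega(\sqrt{\log(N/k)})$. For a small gap $\gamma=\rho-1$, the complexity is $\Theta(d\log(N/k)/\sqrt\gamma)$. The lower bound holds for all randomized algorithms that make arbitrary, fully adaptive linear measurements of the matrix. It extends the known lower bound for matrix-vector products to a model in which the $N$ numbers in each product can be replaced by any $N$ measurements, chosen one at a time.

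## 1 Introduction

A black-box method on a manifold pays for each objective value, and its guarantees usually carry a factor of the dimension. Wu, Zhang, and Xu [2026] show that for GeoES, a $(1+1)$-evolution strategy with tangent proposals, this factor is the intrinsic dimension $d$. Their theorem concerns stationarity. Their main dimension study asks for more: it measures the distance to the global solution of a Grassmann PCA problem. About $20d$ evaluations give similar accuracy from $N=25$ to $N=10000$.

This raises two questions. For which PCA problems is a budget proportional to $d$ possible? When many gradient steps are needed, must a black-box method pay $d$ evaluations for each one? Counting bits does not answer them, because an exact value is a real number. Lower bounds for gradient methods do not answer them either, because granting a gradient at every query gives away the factor $d$.

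We answer both questions. The lower bound lets the algorithm query $\operatorname{tr}(QA)$ for any symmetric $Q$, where $A$ is the unknown matrix. It covers evolution strategies, finite differences, interpolation methods, and evaluations outside the manifold, with unlimited memory and computation.

The proof hides a subspace in Gaussian noise. We summarize the measurements by a matrix $0\preceq S\preceq I$ that records what fraction of a matrix-vector product has been taken in each direction. One measurement adds about $2/N$ to its trace. We show that the information about a hidden vector $x$ is governed by $x^\top Sx$, with a sharp constant. When the gap is small, this forces almost all of $x^\top Sx$ to come from directions that have been measured almost completely. A determinant inequality then bounds the rate of progress in all $k$ hidden directions together.

Our contributions are the following.

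- We prove a lower bound of order $d\log(N/k)/(\rho\sqrt{\rho^2-1})$ for adaptive linear measurements. To our knowledge, no lower bound superlinear in $d$ was known for this problem, even for exact objective evaluations.
- We match it using objective values on the manifold. For a large gap, the algorithm computes only part of each matrix-vector product, and this is asymptotically cheaper than simulating block Krylov iteration.
- We deduce the threshold for a budget proportional to $d$, and a tight measurement bound for spectral low-rank approximation.

## 2 Related Work

**Zeroth-order optimization and evolution strategies.** Upper bounds for random search typically multiply a first-order rate by the dimension [Nesterov and Spokoiny, 2017, Wu et al., 2026, He, 2026]. Xia and Yuan [2026] study lower bounds for general nonconvex objectives. Blanchard et al. [2026] study PCA with bandit feedback, where the matrix changes between rounds. Our objective is one fixed quadratic form, evaluated without noise.

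**Matrix-vector complexity.** The closest result is that of Simchowitz, El Alaoui, and Recht [2018]. They prove that PCA needs $\Omega(k\log N/\sqrt\gamma)$ matrix-vector products when $N$ is polynomially large in $k$ and $1/\gamma$. This matches block Krylov iteration [Musco and Musco, 2015]. We take from their work the spiked Gaussian instance, the reduction to one hidden direction, and the use of a determinant as a potential. Their recursion relies on each query exhausting one direction, which fails for scalar measurements. Lemmas 2–4 replace that recursion. Later bounds for low-rank approximation also count whole products [Bakshi and Narayanan, 2023, Zhang et al., 2026].

**Linear measurements.** Kacham and Woodruff [2023] show that matrix recovery with $N^{2-\Omega(1)}$ measurements per round needs $\Omega(\log N/\log\log N)$ rounds. We bound the total number of measurements with no limit on the rounds. Needell et al. [2022] test positive semidefiniteness from bilinear queries using a stochastic eigenvector iteration. Our upper bound is related to that iteration and to the noisy power method [Hardt and Price, 2014].

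## 3 Preliminaries

Throughout,
$$d=k(N-k),\qquad n=N/k,\qquad L=\log n,\qquad \psi(\rho)=\rho\sqrt{\rho^2-1}.$$
We assume that $n$ exceeds a sufficiently large absolute constant. There is no other restriction on $k$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**Assumption 1 (Eigenvalue separation).** *The matrix $A$ belongs to the class $\mathcal A_\rho$ of symmetric $N\times N$ matrices with $k$ eigenvalues in $[\rho,4\rho]$ and all others in $[-1,1]$. The number $\rho>1$ is known.*

Let $U_\star$ be an orthonormal basis of the leading eigenspace. For an orthonormal $U\in\mathbb R^{N\times k}$, define
$$f([U])=-\frac1k\operatorname{tr}(U^\top AU),\qquad \Delta([U])=\frac1k\|\sin\Theta(U,U_\star)\|_F^2,$$
where $\Theta$ contains the principal angles. Expanding in the eigenbasis of $A$ gives
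$$(\rho-1)\Delta([U])\le f([U])-f^\star\le5\rho\,\Delta([U]).\tag{1}$$
In the experiment of Wu et al. [2026], $A$ is a projector of rank two. After rescaling, it lies in $\mathcal A_\rho$ for every $\rho$.

**Definition 1 (Query models).** *An evaluation returns $f([U])$ for a chosen subspace. A linear measurement returns $\langle Q,A\rangle=\operatorname{tr}(QA)$ for a chosen symmetric $Q$. Each query may depend measurably on all earlier answers and on a random seed.*

An evaluation is one linear measurement. A matrix-vector product is $N$ measurements, and a Riemannian gradient is $d$ measurements.

## 4 Subsampled Block Iteration

For a vector $y$ and an $m\times N$ matrix $G$ with $m\ge k$, the vector $GAy$ can be computed exactly from at most $4m$ evaluations (Appendix A.1). Multiplication by $A$ increases a small squared overlap with $U_\star$ by a factor of order $\rho^2$. Keeping only $m$ random components of the product loses a factor of order $N/m$. Thus $m\approx N/\rho^2$ is enough for geometric progress.

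Below, $\rho_0$ is a large absolute constant and $\mathsf T_q$ is the Chebyshev polynomial of degree $q$.

**Algorithm 1** Subsampled block iteration

1. Draw a standard Gaussian $Y\in\mathbb R^{N\times36k}$. Set $t_0=\sqrt n$ and $\varepsilon'=\varepsilon(\rho-1)/(5\rho)$.
2. If $\rho\ge\rho_0$, set $m=\lceil\rho_0^2N/\min\{\rho^2,L\}\rceil$ and $t_0=\rho$. In this case, repeat $Y\leftarrow G^\top(GAY)$ for $\lceil L\rceil$ rounds, with a fresh standard Gaussian $G\in\mathbb R^{m\times N}$ in each round.
3. Set $Y\leftarrow\mathsf T_q(A)Y$, where $q$ is the least degree with $\mathsf T_q(\rho)\ge t_0/\sqrt{\varepsilon'}$.
4. Compute $AY$, and return a minimizer of $f$ among the $k$-dimensional subspaces of the range of $Y$.

**Theorem 1 (Upper bound).** *Let $\rho\ge1+n^{-1/3}$ and $0<\varepsilon\le1/2$. For every $A\in\mathcal A_\rho$, Algorithm 1 returns $[U]$ with $\Delta([U])\le\varepsilon$ with probability at least $0.9$. It uses at most*
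$$Cd\left(1+\frac{L}{\psi(\rho)}\right)\log\frac1\varepsilon$$
*evaluations.*

## 5 Theoretical Analysis

For the lower bound, assume $1+n^{-1/3}\le\rho\le\sqrt L$. Define $\lambda>1$ and $\delta$ by
$$\lambda+\lambda^{-1}=4\rho-2,\qquad\delta=2(\lambda^2-1)=8\lambda\sqrt{\rho(\rho-1)}.$$
Since $\rho\le\lambda\le4\rho$,
$$c\,\psi(\rho)\le\delta\le C\psi(\rho),\qquad\lambda\le4\sqrt L,\qquad\delta\ge\lambda^2n^{-1/6}.\tag{2}$$

### 5.1 Information from linear measurements

Let $X\in\mathbb R^{N\times k}$ and $G\in\mathbb R^{N\times N}$ be independent standard Gaussian matrices. With $\zeta=n^{-2/5}$, set
$$W=\frac{G+G^\top}{\sqrt{2N}},\qquad A'=W+\frac\lambda NXX^\top,\qquad A=\frac{A'}{2+2\zeta}.\tag{3}$$

**Lemma 1 (Hard instance).** *With probability at least $0.99$, $A\in\mathcal A_\rho$ and $\sigma_{\min}(U_\star^\top X)^2\ge kn^{2/3}/(2\sqrt L)$.*

For this distribution it suffices to consider deterministic algorithms that measure $A'$. By Gram–Schmidt, we may take their queries $Q_1,Q_2,\dots$ to be orthonormal in the Frobenius inner product. A redundant query is replaced by any new direction. Define
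$$S_t=\frac2{N+1}\sum_{i\le t}Q_i^2,\qquad h_t(x)=(x^\top Q_ix)_{i\le t}\in\mathbb R^t.$$
The sum of squares of an orthonormal basis of the symmetric matrices does not depend on the basis, and equals $\frac{N+1}2I$. Therefore
$$0\preceq S_t\preceq I,\qquad\operatorname{tr}S_t=\frac{2t}{N+1}.\tag{4}$$

**Lemma 2 (Fixed measurements).** *Fix orthonormal $Q_1,\dots,Q_t$, and let $N^{-1/2}\le\theta\le1$ and $p\ge1$. For $x\sim\mathcal N(0,I_N)$, with probability at least $1-3e^{-p}$,*
$$\frac{|h_t(x)|}{\sqrt{2(N+1)}}\le|S_t^{1/2}x|+C\left(\sqrt{\theta p}+\sqrt{1+\operatorname{tr}S_t}+\frac{p+\operatorname{tr}S_t/\theta}{\sqrt N}\right).\tag{5}$$

The coefficient of $|S_t^{1/2}x|$ is exactly one. A larger constant would lose the dependence on the gap. To pass to adaptive measurements, set
$$\eta=\frac{n^{-1/6}}L,\qquad\tau=\frac{kL^2}\eta,\qquad B=\frac\tau{\eta^2}=kn^{1/2}L^5,\qquad H=kn^{7/12}.$$

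**Lemma 3 (Adaptive measurements).** *Let $T\le kNL/\delta$. Fix at most $2N^3$ pairs $(t,R)$, where $0\le t\le T$ and $R$ is a matrix determined by the first $t$ answers, with $0\preceq R\preceq I$ and $\operatorname{tr}R\le\tau$. With probability at least $0.99$, the following holds for every pair and every $e\in\mathbb R^k$. If $x=Xe$ satisfies $x^\top S_tx\le H|e|^2$, then*
$$x^\top Rx\le(1+\delta)\,x^\top S_tx+\delta B|e|^2.\tag{6}$$

*Proof idea.* Achieving $x^\top Rx=s$ requires a log-likelihood ratio of about $s/2$ against the model in which $x$ is absent. By Lemma 2, the available log-likelihood ratio is about $\lambda^2x^\top S_tx/2$. Appendix B.3 gives the argument. □

### 5.2 Determinant growth and the lower bound

Taking $R=2S_t-S_t^2$ in (6) gives
$$x^\top S_t(I-S_t)x\le\delta\,(x^\top S_tx+B|e|^2).$$
Thus partly measured directions contribute little when $\delta$ is small. The next lemma converts this fact into a bound on total progress.

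**Lemma 4 (Determinant growth).** *Let $f_1,\dots,f_m\in\mathbb R^k$, and define*
$$M_i=BI+\sum_{j\le i}f_jf_j^\top,\qquad\ell_i=f_i^\top M_i^{-1}f_i.$$
*Let $v_i\in\mathbb R^m$ have entries $f_i^\top M_i^{-1}f_j$ for $j\le i$ and zero otherwise. Suppose $0<\delta\le1/128$, and let $0\preceq\Gamma\preceq I_m$. If $\ell_i\le\delta$ and $v_i^\top(I-\Gamma)v_i\le\delta\ell_i$ for every $i$, then*
$$\sum_i\ell_i\le3072\,\delta\,(k+2\operatorname{tr}\Gamma).$$

*Proof idea.* Up to diagonal corrections, the vectors $v_i$ are the rows of a triangular matrix $K$ for which $K+K^\top-K^\top K$ has rank at most $k$. Comparing $\det(I+zK)$ at two values of $z$ shows that $K$ cannot be close to a matrix of small rank. This is a finite analogue of the slow singular value decay of Volterra operators [Gohberg and Krein, 1970]. Appendix B.4 gives the proof. □

**Theorem 2 (Lower bound).** *Let $1+n^{-1/3}\le\rho\le\sqrt L$. Suppose a randomized algorithm makes at most $T$ adaptive linear measurements. Suppose also that for every $A\in\mathcal A_\rho$, with probability at least $2/3$, at least $k/3$ principal angles between its output and $U_\star$ have squared cosine at least $n^{-1/24}$. Then*
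$$T\ge\frac{c\,dL}{\psi(\rho)}.$$

The success condition is weak. By Markov's inequality it follows from $\Delta([U])\le1/2$. By (1), it also follows from $f([U])-f^\star\le(\rho-1)/2$.

### 5.3 Eigengap, budget, and dimension

Theorems 1 and 2 immediately give the following result.

**Corollary 1 (Evaluation complexity).** *Fix $\varepsilon\in(0,1/2]$. For $1+n^{-1/3}\le\rho\le\sqrt L$, the complexity of reaching $\Delta\le\varepsilon$ on $\mathcal A_\rho$ with probability $2/3$ is $\Theta(dL/\psi(\rho))$, both for evaluations and for linear measurements. Along any sequence with $n\to\infty$ and $\rho\ge1+n^{-1/3}$, a budget of $O(d)$ suffices if and only if $\rho=\Omega(\sqrt L)$.*

| Eigenvalue ratio | Optimal number of evaluations |
|---|---|
| $\rho=1+\gamma$, with $n^{-1/3}\le\gamma\le1$ | $\Theta(d\log n/\sqrt\gamma)$ |
| $2\le\rho\le\sqrt{\log n}$ | $\Theta(d\log n/\rho^2)$ |
| $\rho\ge\sqrt{\log n}$ | $O(d)$ |

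The projector experiment of Wu et al. [2026] lies in the last row. Once the remaining eigenvalues may be a fixed fraction of the leading ones, no algorithm retains linear scaling. In the first row, simulating block Krylov iteration is optimal. At $\rho=\sqrt{\log n}$, that simulation costs order $d\log n/\log\log n$, while Algorithm 1 costs $O(d)$.

**Corollary 2 (Low-rank approximation).** *Let $n^{-1/25}\le\varepsilon\le1$. Finding an orthonormal $U\in\mathbb R^{N\times k}$ with $\|A-UU^\top A\|\le(1+\varepsilon)\sigma_{k+1}(A)$, with probability $2/3$ for every symmetric $A$, requires $\Omega(kN\log(N/k)/\sqrt\varepsilon)$ adaptive linear measurements.*

*Proof.* Take $\rho=(1+\varepsilon)^2$ and $A\in\mathcal A_\rho$. Each unit vector $v$ in the leading eigenspace equals $Aw$ with $|w|\le1/\rho$. Hence $|(I-UU^\top)v|\le1/(1+\varepsilon)$. All squared cosines are at least $3\varepsilon/4\ge n^{-1/24}$, so Theorem 2 applies. □

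For $k\le N^{1-\Omega(1)}$, this matches the algorithm of Musco and Musco [2015].

## 6 Conclusion and Limitations

For black-box PCA with a small gap, the intrinsic dimension multiplies the full first-order complexity, including its logarithm. Arbitrary linear measurements are no more powerful than objective values in the range of Corollary 1. A budget proportional to the dimension becomes possible when the eigenvalue ratio reaches order $\sqrt{\log(N/k)}$.

**Limitations.** The constants are not optimized, and we report no experiments. We do not determine the complexity for gaps below $(k/N)^{1/3}$. For $\rho>\sqrt{\log(N/k)}$, we prove only the upper bound. The lower bound applies to comparison methods, but Algorithm 1 uses numerical values. Whether comparisons alone attain the same rate remains open.

## A Geometric and Gaussian Facts

### A.1 Bilinear forms from evaluations

Let $y,w$ be orthonormal, and choose an orthonormal $(k-1)$-frame $V$ orthogonal to both. Then
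$$f\big([(y-w)/\sqrt2,\,V]\big)-f\big([(y+w)/\sqrt2,\,V]\big)=\frac2k\,w^\top Ay.$$
To obtain $y^\top Ay$, extend $y$ to an orthonormal $(k+1)$-frame and evaluate the $k+1$ subspaces that omit one vector. These values sum to minus the trace of $A$ on the frame. The value that omits $y$ then determines $y^\top Ay$.

Decompose each row of $G$ along $y$ and $y^\perp$. This computes $GAy$ with at most $2m+k+1\le4m$ evaluations.

### A.2 Gaussian inequalities

We use four published results. Here $g$ is a standard Gaussian vector.

**(G1)** If $\phi\ge0$ is $1$-Lipschitz, then $\phi(g)\le\mathbb E\phi(g)+\sqrt{2p}$ with probability at least $1-e^{-p}$. Also, $\|\phi(g)\|_{L^q}\le\mathbb E\phi(g)+C\sqrt q$ for $q\ge1$. In particular, $|Mg|\le\|M\|_F+\|M\|\sqrt{2p}$ with probability at least $1-e^{-p}$. This is Gaussian concentration.

**(G2)** The singular values of a standard Gaussian $a\times b$ matrix, with $a\ge b$, lie within $\sqrt b+s$ of $\sqrt a$ except with probability $2e^{-s^2/2}$. The matrix $W$ in (3) satisfies $\|W\|\le2+s$ except with probability $2e^{-Ns^2/4}$ [Davidson and Szarek, 2001].

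**(G3)** For symmetric $Q$ and $q\ge2$,
$$\|g^\top Qg-\operatorname{tr}Q\|_{L^q}\le C(\sqrt q\,\|Q\|_F+q\|Q\|).$$
This is the moment form of the Hanson–Wright inequality [Vershynin, 2018].

**(G4)** For symmetric $N\times N$ matrices $A_i$, let $\sigma^2=\|\sum_iA_i^2\|$ and $v^2=\sup_{\|Z\|_F\le1}\sum_i\langle A_i,Z\rangle^2$. Then [Bandeira et al., 2023]
$$\mathbb E\Big\|\sum_ig_iA_i\Big\|\le C\big(\sigma+v(\log N)^{3/2}\big).$$

## B Proofs of the Main Results

### B.1 Proof of Lemma 1

We use block tridiagonalization, as in Bloemendal and Virág [2016]. Condition on $X$, and let $V_0$ be an orthonormal basis of its range. Let $P_j$ project onto the span of $V_0,\dots,V_j$. Define $V_{j+1}$ and $D_{j+1}\succeq0$ by the polar decomposition
$$(I-P_j)WV_j=V_{j+1}D_{j+1}.$$
In these frames $W$ is block tridiagonal.

Given the earlier products, the compression of $W$ to the complement of $V_0,\dots,V_{j-1}$ retains its Gaussian law. Thus $(I-P_j)WV_j$ is a Gaussian matrix of size $(N-(j+1)k)\times k$ with entry variance $1/N$. The block $V_j^\top WV_j$ is $\sqrt{k/N}$ times a $k\times k$ version of $W$.

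Put $J=\lceil\sqrt n\rceil$. By (G2) and a union bound, with probability at least $0.99$ we have $\|W\|\le2+2\zeta$ and, for all $j<J$,
$$\|V_j^\top WV_j\|,\quad\|D_{j+1}-I\|,\quad\|X^\top X/N-I\|\ \le\ C\sqrt{L/n}.$$

For a unit $e\in\mathbb R^k$, let $y=\sum_{j<J}\lambda^{-j}V_je$. Then $s=|y|^2=\sum_{j<J}\lambda^{-2j}$ lies in $[1,(1-\lambda^{-2})^{-1}]$. Hence
$$\frac{y^\top A'y}{s}\ge\frac{\lambda+2\lambda^{-1}(s-\lambda^{2-2J})}{s}-C\lambda\sqrt{L/n}\ge\lambda+\lambda^{-1}-2\lambda^{1-2J}-C\lambda\sqrt{L/n}.$$
By (2), the right side is at least $4\rho-2-\zeta\ge\rho(2+2\zeta)$. The vectors $y$ span a $k$-dimensional space on which this bound holds, so $\lambda_k(A)\ge\rho$.

The perturbation in (3) is positive semidefinite of rank $k$. Therefore the other eigenvalues of $A$ lie in $[-1,1]$. Also, $\lambda_1(A)\le1+0.6\lambda\le4\rho$.

Finally, each unit $v$ in the leading eigenspace satisfies
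$$\frac\lambda N|X^\top v|^2=v^\top A'v-v^\top Wv\ge2(\rho-1).$$
Since $\rho-1\ge n^{-1/3}$ and $\lambda\le4\sqrt L$, the singular value bound follows. □

### B.2 Proof of Lemma 2

Drop the subscript $t$. Let $\Pi$ project onto the eigenvectors of $S$ with eigenvalue at most $\theta$. Write $x=a+b$ with $b=\Pi x$. The two parts are independent, and $a$ lies in a space of dimension $r\le\operatorname{tr}S/\theta$. We bound the three terms in
$$h(x)=h(a)+(2b^\top Q_ia)_{i\le t}+h(b).$$

**The first term.** Bessel's inequality gives $|h(a)|\le|a|^2$. By (G1), $|a|\le\sqrt r+\sqrt{2p}$ except with probability $e^{-p}$.

**The cross term.** Given $a$, this term is a linear function of $b$. Its operator norm is at most $\sqrt2|a|$, because $\|ab^\top+ba^\top\|_F=\sqrt2|a||b|$. Its squared Frobenius norm is at most
$$4\sum_i|Q_ia|^2=2(N+1)\,a^\top Sa.$$
Since $a^\top Sa\le x^\top Sx$, (G1) bounds the length of this term by
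$$\sqrt{2(N+1)}\,|S^{1/2}x|+2|a|\sqrt p,$$
except with probability $e^{-p}$.

**The last term.** Its mean $(\langle Q_i,\Pi\rangle)_i$ has length at most $\sqrt N$. Put $\bar h=h(b)-\mathbb Eh(b)$. For an independent $g\sim\mathcal N(0,I_t)$, let $Q_g=\sum_ig_i\Pi Q_i\Pi$. Then $\|Q_g\|_F\le|g|$, so $\|Q_g\|$ is $1$-Lipschitz in $g$. Moreover,
$$\sum_i(\Pi Q_i\Pi)^2\preceq\frac{N+1}2\,\Pi S\Pi\preceq\theta NI,\qquad\sum_i\langle\Pi Q_i\Pi,Z\rangle^2\le\|Z\|_F^2.$$
By (G4) and $\theta\ge N^{-1/2}$, we have $\mathbb E\|Q_g\|\le C\sqrt{\theta N}$.

Now $\langle g,\bar h\rangle=x^\top Q_gx-\operatorname{tr}Q_g$. Integrating first over $g$ gives the lower bound below. Integrating first over $x$, with (G3) and then (G1), gives the upper bound:
$$c\sqrt q\,\big\||\bar h|\big\|_{L^q}\le\|\langle g,\bar h\rangle\|_{L^q}\le C\sqrt q\,(\sqrt t+\sqrt q)+Cq\,(\sqrt{\theta N}+\sqrt q).$$
Markov's inequality with $q=\max\{p,2\}$ gives $|\bar h|\le C(\sqrt t+\sqrt{\theta Np}+p)$ except with probability $e^{-p}$.

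Adding the three bounds and using (4) proves (5). □

### B.3 Proof of Lemma 3

By (2), $T\le kN/\eta\le N^2/2$. Thus $2\operatorname{tr}S_T\le4k/\eta\le\tau$.

**Change of measure.** Fix a unit vector $e$, and put $x=Xe$. Let $\mathbb P$ be the joint law of $X$ and the answers. Let $\mathbb P_0$ be their law when the algorithm instead measures $A'-\lambda xx^\top/N$. That matrix depends only on $W$ and $X(I-ee^\top)$. Under $\mathbb P_0$, the vector $x$ is therefore standard Gaussian and independent of the answers.

Define
$$s_i=\frac{\lambda\,x^\top Q_ix}{\sqrt{2N}},\qquad J_t=\sum_{i\le t}s_i^2=\frac{\lambda^2|h_t(x)|^2}{2N},\qquad\xi_i=\sqrt{N/2}\,\langle Q_i,W\rangle.$$
The queries are orthonormal. Under $\mathbb P$, each $\xi_i$ is thus standard Gaussian given $X$ and the earlier answers. The likelihood ratio $\mathcal L_t=d\mathbb P/d\mathbb P_0$ after $t$ answers satisfies
$$\log\mathcal L_t=J_t/2+\sum_{i\le t}s_i\xi_i.$$
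Set $u=\eta\tau/4=kL^2/4$. Apply the maximal inequality to the martingale $\exp(\eta\sum_{i\le t}s_i\xi_i-\eta^2J_t/2)$. Except with probability $e^{-u}$,
$$\log\mathcal L_t\le(1+\eta)J_t/2+u/\eta\qquad\text{for all }t.\tag{7}$$

A *test at time $t$* is a nonnegative function $Z$ of $x$ and the first $t$ answers with the following property. For fixed answers and standard Gaussian $x$, the probability of $Z>p$ is at most $3e^{-p}$ for all $p\ge0$. Every test satisfies
$$\mathbb E\big[e^{(1-\eta)Z}/\mathcal L_t\big]=\mathbb E_0\,e^{(1-\eta)Z}\le3/\eta.$$
Except with probability $3e^{-u}/\eta$, it follows that $(1-\eta)Z\le\log\mathcal L_t+u$. Together with (7), this gives
$$Z\le p_t:=(1+3\eta)J_t/2+\tau.\tag{8}$$

We use two kinds of tests.

- For each pair $(t,R)$, take $Z=\frac12(|R^{1/2}x|-\sqrt\tau)_+^2$. This is a test by (G1).
- For each $1\le t\le T$, take the least $p\ge0$ for which (5) holds with $\theta=\eta^2/L\ge N^{-1/2}$. By Lemma 2 this is a test at time $t-1$, since $Q_t$ is chosen before answer $t$.

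There are at most $N^4\le n^{4k}$ tests. Choose an $n^{-1/2}$-net of the unit sphere of $\mathbb R^k$ with at most $n^k$ points. Inequality (8) holds for all tests and net points, except with probability $4n^{6k}e^{-kL^2/4}\le0.005$. We also assume $\|X\|\le2\sqrt N$, which fails with probability at most $0.005$.

**Induction over the queries.** Fix a net point. Write $a_t=|S_t^{1/2}x|$ and $g_t=\sqrt{2p_t}$. Both sequences are nondecreasing. We claim that, for an absolute constant $C_1$ and as long as $a_t^2\le4H$,
$$g_t\le\lambda(1+C_1\eta)a_t+C_1\lambda\sqrt\tau.\tag{9}$$
This holds at $t=0$. If it holds at $t-1$, then
$$g_{t-1}^2\le CL(H+\tau)\le\theta N=kn^{2/3}/L^3$$
for large $n$. Hence $g_{t-1}^2/\sqrt N\le\sqrt\theta\,g_{t-1}$. We also have $\tau\le\theta^2N$ and $\lambda\sqrt\theta\le4\eta$.

By (8), inequality (5) holds with $p=p_{t-1}$. Substituting the preceding bounds gives
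$$g_t\le\sqrt{(1+3\eta)J_t}+\sqrt{2\tau}\le\lambda(1+3\eta)a_t+C\eta\,g_{t-1}+C\lambda\sqrt\tau,$$
where $C$ does not depend on $C_1$. Use $g_{t-1}\le g_t$ and rearrange to obtain (9).

The first kind of test now gives, whenever $a_t^2\le4H$,
$$|R^{1/2}x|\le\sqrt\tau+g_t\le\lambda(1+C\eta)|S_t^{1/2}x|+C\lambda\sqrt\tau.\tag{10}$$

**All directions.** Replacing a unit $e$ by its nearest net point changes $Xe$ by at most $2\sqrt k$. Thus (10), with a larger $C$, holds for every unit $e$ with $x^\top S_tx\le H$. Squaring gives
$$x^\top Rx\le\lambda^2(1+C\eta)\,x^\top S_tx+C\lambda^2\tau/\eta.$$
We have $\lambda^2=1+\delta/2$ and $\tau/\eta=\eta B$. By (2), $\lambda^2\eta\le\delta/L$. This proves (6) for unit vectors, and the general case follows by homogeneity. □

### B.4 Proof of Lemma 4

Put $\Lambda=\sum_i\ell_i$. Let $F$ and $V$ have rows $f_i^\top$ and $v_i^\top$. Define
$$D=\operatorname{diag}(1-\ell_i),\qquad Z=D^{-1/2}(I-V),\qquad K=I-Z.$$

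**A triangular factorization.** We first verify the innovations identity of recursive least squares,
$$Z(I+FF^\top/B)Z^\top=I.\tag{11}$$
Let $\mathbf e_i$ be the $i$th coordinate vector, and put $a_i=\mathbf e_i-v_i$. Then $F^\top a_i=BM_i^{-1}f_i$, so
$$(I+FF^\top/B)a_i=\mathbf e_i-v_i+FM_i^{-1}f_i.$$
This vector agrees with $\mathbf e_i$ in its first $i$ entries. Its inner product with $a_j$ is therefore zero for $j<i$ and $1-\ell_i$ for $j=i$. This proves (11).

It follows that $Z^\top Z=(I+FF^\top/B)^{-1}$. The matrix $\Xi=I-Z^\top Z$ is thus positive semidefinite, with range inside that of $F$. Also, $K+K^\top=K^\top K+\Xi$. For $z>0$, define
$$\Phi(z)=(I+zK)^\top(I+zK)-I=(z+z^2)K^\top K+z\Xi\succeq0.$$
The matrix $K$ is triangular with diagonal entries $\kappa_i=1-\sqrt{1-\ell_i}\in[\ell_i/2,\ell_i]$. Hence
$$\phi(z):=\log\det(I+\Phi(z))=2\sum_i\log(1+z\kappa_i).$$
Fix $z=1/(128\delta)\ge1$. Since $s/2\le\log(1+s)\le s$ on $[0,1]$,
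$$\phi(z)-\phi(z/4)\ge\frac z2\sum_i\kappa_i\ge\frac{z\Lambda}4.\tag{12}$$

**An upper bound on the same difference.** Consider the span of the range of $F$ and the eigenvectors of $\Gamma$ with eigenvalue above $1/2$. Its dimension is $q\le k+2\operatorname{tr}\Gamma$. Let $P$ project onto its orthogonal complement. Then $P\Xi=0$ and $P\preceq2(I-\Gamma)$.

Since $K=(I-D^{-1/2})+D^{-1/2}V$ and $\ell_i\le1/4$,
$$\|KP\|_F^2\le2\sum_i\ell_i^2+\frac83\sum_iv_i^\top Pv_i\le8\delta\Lambda.$$
By Ky Fan's principle, the eigenvalues of $\Phi(z)$ after the largest $q$ have sum at most
$$\operatorname{tr}(P\Phi(z))=(z+z^2)\|KP\|_F^2\le16z^2\delta\Lambda=z\Lambda/8.$$
Also, $\Phi(z)\preceq16\,\Phi(z/4)$. Each of the largest $q$ eigenvalues therefore contributes at most $\log16<3$ to $\phi(z)-\phi(z/4)$. With (12), we obtain
$$z\Lambda/4\le3q+z\Lambda/8.$$
Thus $\Lambda\le24q/z=3072\,\delta q$. □

### B.5 Proof of Theorem 2

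Consider a deterministic algorithm with $T=\lfloor c_1kNL/\delta\rfloor$ orthonormal queries and output $U=(u_1,\dots,u_k)$. Here $c_1\le1$ is a small absolute constant. We show that it succeeds with probability at most $0.03$ under (3). By Lemma 1, inequality (2), and averaging over the seed, this proves the theorem.

**Splitting the queries.** Diagonalize each query. For each eigenvalue $\mu$ and its unit eigenvector $w$, form $\omega=\sqrt{2/(N+1)}\,\mu w$. List these vectors in query order as $\omega_1,\dots,\omega_m$, with corresponding unit vectors $w_i$ and $m=NT$. Put
$$S^{(i)}=\sum_{j\le i}\omega_j\omega_j^\top.$$
If index $i$ belongs to query $t+1$, then $S_t\preceq S^{(i-1)}\preceq S^{(i)}\preceq I$. Both $w_i$ and $S^{(i)}$ are determined by the first $t$ answers.

Apply Lemma 3 to the pairs
$$(t,\,w_iw_i^\top),\qquad\big(t,\,2S^{(i)}-(S^{(i)})^2\big),\qquad(T,\,u_ju_j^\top).$$
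There are $2NT+k\le2N^3$ of them. Work on the event of that lemma.

**Removing directions that have been found.** Start with $E_1=\mathbb R^k$ and $M_0=BI$. Recursively set
$$f_i=P_{E_i}X^\top\omega_i,\qquad M_i=M_{i-1}+f_if_i^\top.$$
Let $E_{i+1}$ be the span of the eigenvectors of $M_i$ in $E_i$ with eigenvalue at most $H$. By induction, $E_i$ is invariant under $M_{i-1}$ and $M_i$, so this is well defined.

The spaces $E_i$ decrease. For $e\in E_i$, $x=Xe$, and $j\le i$, we therefore have
$$f_j^\top e=\omega_j^\top x,\qquad e^\top M_je=B|e|^2+x^\top S^{(j)}x.\tag{13}$$
In particular, $x^\top S^{(i-1)}x\le H|e|^2$. Thus (6) applies to every $e\in E_i$ for the two pairs with index $i$.

Use the notation of Lemma 4, and take $e=M_i^{-1}f_i\in E_i$. Then $\ell_i=\omega_i^\top x=e^\top M_ie$. The first pair gives $\ell_i^2\le(1+\delta)|\omega_i|^2\ell_i$, and hence
$$\ell_i\le(1+\delta)|\omega_i|^2\le\frac{2(1+\delta)}N\le\min\{\delta,1/2\}.\tag{14}$$

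Let $\Omega$ have rows $\omega_j^\top$, and set $\Gamma=\Omega\Omega^\top$. Since $\Omega^\top\Omega=S_T$, we have $0\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma\le2c_1kL/\delta$. By (13), $|v_i|^2=x^\top S^{(i)}x$ and $\Omega^\top v_i=S^{(i)}x$. The second pair gives
$$v_i^\top(I-\Gamma)v_i=x^\top\big(S^{(i)}-(S^{(i)})^2\big)x\le\delta\,e^\top M_ie=\delta\ell_i.$$

If $\delta\le1/128$, apply Lemma 4. Otherwise, sum the first inequality in (14) to get $\sum_i\ell_i\le129\,\delta\operatorname{tr}\Gamma$. In both cases,
$$\sum_i\ell_i\le Ck(c_1L+1).$$

Let $r=k-\dim E_{m+1}$. Each removed eigenvector is orthogonal to all later $f_i$, so it keeps its eigenvalue above $H$. Since $\det M_{i-1}/\det M_i=1-\ell_i$,
$$r\log(H/B)\le\log\det(M_m/B)\le2\sum_i\ell_i.$$
For large $n$, $\log(H/B)\ge L/13$. A sufficiently small $c_1$ therefore gives $r\le k/20$.

The third family of pairs gives $|P_{E_{m+1}}X^\top u_j|^2\le(1+\delta)H$ for each $j$. We have shown that, with probability at least $0.99$,
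$$U^\top X\text{ is within Frobenius distance }\sqrt{k(1+\delta)H}\text{ of a matrix of rank at most }k/20.\tag{15}$$

**From the hidden subspace to the eigenspace.** Given $A'$, the density of $X$ is proportional to
$$\exp\Big(-\tfrac12\|X\|_F^2-\tfrac N4\big\|A'-\tfrac\lambda NXX^\top\big\|_F^2\Big).$$
It is invariant under $X\mapsto OX$ for the reflection $O=I-2U_\star U_\star^\top$, because $O$ commutes with $A'$. The output $U$ is a function of $A'$. Thus (15) also holds for $U^\top OX$ with probability at least $0.99$.

On both events, the matrix
$$(U^\top U_\star)(U_\star^\top X)=\tfrac12(U^\top X-U^\top OX)$$
is within Frobenius distance $\sqrt{k(1+\delta)H}$ of a matrix of rank at most $k/10$.

Suppose that the event of Lemma 1 also holds and the algorithm succeeds. Then at least $k/3$ squared singular values of this matrix are at least $kn^{5/8}/(2\sqrt L)$. The Eckart–Young theorem gives
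$$\Big(\frac k3-\frac k{10}\Big)\frac{kn^{5/8}}{2\sqrt L}\le k(1+\delta)H\le Ck^2Ln^{7/12}.$$
This is false for large $n$, since $5/8>7/12$. The success probability is therefore at most $0.03$. □

### B.6 Proof of Theorem 1

For a matrix $Y$, let $\chi(Y)$ be the smallest length of the projection onto its range of a unit vector in the leading eigenspace. If $\chi(Y)>0$, the range contains a $k$-dimensional subspace whose principal cosines with $U_\star$ are all at least $\chi(Y)$.

Write $\operatorname{tg}(Y)=\sqrt{1-\chi(Y)^2}/\chi(Y)$. Splitting vectors into their leading and remaining components gives
$$\operatorname{tg}(\mathsf T_q(A)Y)\le\operatorname{tg}(Y)/\mathsf T_q(\rho).\tag{16}$$

By (G2), the initial matrix satisfies $\sigma_k(U_\star^\top Y)\ge2\sqrt k$ and $\|Y\|\le2\sqrt N$ with probability at least $0.97$. On this event, $\chi(Y)\ge n^{-1/2}$.

**The subsampled rounds.** Suppose $\rho\ge\rho_0$, and put $\rho_1=\min\{\rho,\sqrt L\}$. For large $n$ we have $k\le m\le N$. We show inductively that after $j$ rounds,
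$$\chi(Y)\ge\chi_j:=\min\{2^jn^{-1/2},\,1/\rho_1\}.$$
By (16) with $q=1$, the range of $AY$ contains an orthonormal $k$-frame $V$ with
$$\sigma_{\min}(U_\star^\top V)\ge s:=\rho_1\chi_j/\sqrt2.$$

The span of $U_\star$ and $V$ has dimension at most $2k$ and is independent of the next $G$. By (G2), except with probability $2^{-j}/100$, we have $\|G\|\le3\sqrt N$, and the compression of $G^\top G/m-I$ to this span has norm at most
$$C\sqrt{\frac{k+j}m}\le\frac{C\rho_1}{\rho_0}\sqrt{\frac{1+j}n}\le\frac s2.$$
The last step uses $\sqrt{(1+j)/n}\le\chi_j$ for $j\le L$, and a large enough $\rho_0$. Therefore
$$\sigma_{\min}(U_\star^\top G^\top GV)\ge ms/2,\qquad\|G^\top GV\|\le3\sqrt{2Nm}.$$
The new value of $\chi$ is at least the ratio of these bounds. This ratio is at least $\rho_0\chi_j/12\ge2\chi_j$ when $\rho_0\ge24$, which completes the induction. After $\lceil L\rceil$ rounds, $\operatorname{tg}(Y)\le\rho_1\le\rho$.

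**The final steps.** In both cases of the algorithm, $\operatorname{tg}(Y)\le t_0$ before Step 3, with probability at least $0.9$. By (16), the final range contains a subspace with $\Delta\le\varepsilon'$. By (1), the minimizer in Step 4 has
$$\Delta\le5\rho\varepsilon'/(\rho-1)=\varepsilon.$$

It remains to count evaluations, using $\mathsf T_q(\rho)\ge\frac12(\rho+\sqrt{\rho^2-1})^q$. Each full block product costs $O(kN)=O(d)$.

If $\rho<\rho_0$, then $q=O\big((L+\log(1/\varepsilon))/\sqrt{\rho-1}\big)$, because $\rho-1\ge n^{-1/3}$. In this range $\sqrt{\rho-1}\ge c\,\psi(\rho)$.

If $\rho\ge\rho_0$, then $q=O(\log(1/\varepsilon))$, and Step 2 costs $O(kmL)=O(d(1+L/\rho^2))$. Both cases give the stated bound. □
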